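\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,array,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\wto}{\rightsquigarrow}
\newcolumntype{R}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Why the Pass@$k$ Dominance Test Is Valid:\\
One Central Limit Theorem and the Moments of a $p$-Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To decide whether a trained language model falls behind its base model at some
sampling budget $k$, \citet{yang2026} compares the smallest studentized
pass@$k$ difference with a multiplier-bootstrap quantile. The main theorem of
that paper states that the test has asymptotic level $\alpha$, attains this
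level when the two curves coincide, and detects every fixed loss. Its proof
finds the conditional limit of the bootstrap distribution and then shows that
the quantile converges, even for a singular covariance matrix.

We prove the full theorem without either step. The $B$th moment of the centered
bootstrap $p$-value equals the probability that none of $B$ replicates exceeds
the centered statistic. By the ordinary central limit theorem and symmetry,
this probability tends to $1/(B+1)$, the $B$th moment of the uniform law. The
argument takes about a page, places no condition on the correlations across
budgets, and works for any multipliers with mean zero and variance one.
\end{abstract}

\section{Introduction}\label{sec:intro}

How much bootstrap theory does it take to justify a comparison of two pass@$k$
curves? \citet{yue2025} reported that reinforcement learning with verifiable
rewards (RLVR) can help at $k=1$ and hurt at large $k$. \citet{yang2026}
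supplied a test for such a loss and proved its asymptotic validity in Theorem~1
of that paper. The difficulty is that the critical value is computed from the
same data as the statistic, and that the statistic's limit depends on an
unknown, possibly singular, correlation matrix. The usual remedy is to prove
two limit theorems, one for the statistic and one for its bootstrap
distribution given the data, and then to combine them.

The rejection probability, however, is controlled by a single number in
$[0,1]$: the bootstrap probability $V_m$ that a replicate does not exceed the
centered statistic $\T_m^{(0)}$. Raising this probability to the power $B$
amounts to drawing $B$ replicates $\T_m^{(1)},\dots,\T_m^{(B)}$, and the proof
comes down to one line:
\begin{equation}\label{eq:key}
\E\big[V_m^B\big]
=\Pr\big(\T_m^{(1)},\dots,\T_m^{(B)}\le\T_m^{(0)}\big)
\;\longrightarrow\;\frac1{B+1}=\int_0^1u^B\,du .
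\end{equation}
Thus $V_m$ is asymptotically uniform. The probability in the middle is
unconditional, so no conditional limit theorem is needed to evaluate it.

\paragraph{Summary of contributions.}
\begin{enumerate}
\item \textbf{A moment proof of the dominance theorem (\S\ref{sec:test},
Appendix~\ref{app:test}).} We obtain level and boundary exactness from
\eqref{eq:key}, and consistency from Chebyshev's inequality
(Theorem~\ref{thm:test}). The same calculation gives the coverage of the
simultaneous band (Proposition~\ref{prop:band}).
\item \textbf{Removal of the conditional limit (\S\ref{sec:compare}).} We
compare the argument with the original proof and with the shortest standard
proof that we know. Both rely on the convergence of a random distribution
function, which we neither prove nor cite.
\end{enumerate}

\section{The Paired Dominance Test and Its Guarantee}\label{sec:test}

Fix a largest budget $K$ and a level $\alpha\in(0,1)$. On each of $m\ge2$
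i.i.d.\ prompts, the base model succeeds in $c_i$ of $n_i\ge K$ attempts and
the trained model in $d_i$ of $n_i'\ge K$. The paired pass@$k$ difference on
prompt $i$ is estimated by
\[
\psi_i(k)=\frac{\binom{n_i-c_i}{k}}{\binom{n_i}{k}}
-\frac{\binom{n_i'-d_i}{k}}{\binom{n_i'}{k}},\qquad k=1,\dots,K.
\]
The vectors $\psi_i\in[-1,1]^K$ are i.i.d., and their mean $D$ is the
population difference curve. Write $\Sigma$ for their covariance matrix,
$s(k)^2=\Sigma_{kk}$, and
\[
\hat D=\frac1m\sum_{i=1}^m\psi_i,\qquad
\hat s(k)^2=\frac1{m-1}\sum_{i=1}^m\{\psi_i(k)-\hat D(k)\}^2 .
\]
If $\hat s(k)=0$, we reset it to $1$. When $s(k)>0$ this happens with
probability tending to zero, so the convention affects no limit below.

Let $g_1,g_2,\dots$ be i.i.d.\ multipliers, independent of the data. The
statistic and its bootstrap replicate are
\[
\T_m=\min_{k\le K}\frac{\sqrt m\,\hat D(k)}{\hat s(k)},\qquad
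\T_m^*=\min_{k\le K}\frac{Z_m^*(k)}{\hat s(k)},\qquad
\text{where}\quad Z_m^*=\frac1{\sqrt m}\sum_{i=1}^m g_i(\psi_i-\hat D).
\]
Put $\hat F_m(t)=\Pr(\T_m^*\le t\mid\text{data})$ and
$\hat q_\alpha=\inf\{t:\hat F_m(t)\ge\alpha\}$. The test declares a loss when
$\T_m<\hat q_\alpha$.

\begin{theorem}[Dominance test]\label{thm:test}
Suppose the $\psi_i$ are i.i.d.\ vectors in $\mathbb R^K$ with
$0<s(k)<\infty$ for every $k$, and the multipliers have mean $0$ and variance
$1$. As $m\to\infty$:
\begin{enumerate}
\item[(i)] \textbf{Level:} if $D(k)\ge0$ for all $k$, then
$\limsup\Pr(\T_m<\hat q_\alpha)\le\alpha$.
\item[(ii)] \textbf{Boundary exactness:} if $D(k)=0$ for all $k$, then
$\Pr(\T_m<\hat q_\alpha)\to\alpha$.
\item[(iii)] \textbf{Consistency:} if $D(k)<0$ for some $k$, then
$\Pr(\T_m<\hat q_\alpha)\to1$.
\end{enumerate}
\end{theorem}

Theorem~1 of \citet{yang2026} is the case of pass@$k$ scores and standard
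normal multipliers. The complete proof is in Appendix~\ref{app:test}.

Why should the statistic behave like one of its own replicates? The vector
$\sqrt m(\hat D-D)$ is itself a multiplier sum of the $\psi_i-D$, with every
multiplier equal to $1$. The constant $1$ and $B$ independent multipliers form
an orthonormal family of random variables, and the central limit theorem sees
only their inner products. In the limit, the $B+1$ sums are therefore i.i.d.,
and each is equally likely to give the largest statistic.

This symmetry applies just as well to the two-sided band with which
\citet[Proposition~1]{yang2026} certifies a crossover
(Appendix~\ref{app:band}).

\begin{proposition}[Simultaneous coverage]\label{prop:band}
Let $\hat G_m$ be the distribution function of $\max_k|Z_m^*(k)|/\hat s(k)$
given the data, and let $\hat c=\inf\{t:\hat G_m(t)\ge1-\alpha\}$. Under the
assumptions of Theorem~\ref{thm:test}, for any $D$,
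\[
\Pr\big(|\hat D(k)-D(k)|\le\hat c\,\hat s(k)/\sqrt m\ \text{ for all }k\le K\big)
\longrightarrow1-\alpha .
\]
\end{proposition}

\section{Calibration from Symmetry: What the Proof Uses and What It Omits}
\label{sec:compare}

The original proof can already be shortened by standard means, so it is not the
right benchmark on its own. Normal multipliers make $Z_m^*$ exactly Gaussian
given the data. Its conditional limit then follows from convergence of the
sample covariance matrix and continuity of Gaussian laws in their covariance.
Strict monotonicity of the limiting distribution function is also known to be
unnecessary: one can use P\'olya's uniform convergence theorem and the
probability integral transform, or argue as in
\citet[Lemma~23.3]{vaart1998}. Table~\ref{tab:compare} includes this shortened
route.

\begin{table}[ht]
\centering\small
\caption{\textbf{Three proofs of asymptotic level.} Each applies the ordinary
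central limit theorem once, with Slutsky's lemma, and reduces the null to its
boundary by monotonicity. The rows list the remaining steps.}
\label{tab:compare}
\medskip
\begin{tabular}{@{}R{2.8cm}R{3.7cm}R{4.1cm}R{3.1cm}@{}}
\toprule
Step & \citet{yang2026} & Shortened standard route & This paper\\
\midrule
Limit of $Z_m^*$ given the data
& Conditional multiplier central limit theorem
& Exact normality, covariance convergence, continuity of Gaussian laws
& Not needed\\
\addlinespace
Limit of $\hat F_m$
& Conditional continuous mapping
& Conditional continuous mapping, P\'olya's theorem
& Not needed\\
\addlinespace
Law of the Gaussian minimum
& No atoms, connected support, unique quantiles
& No atoms
& No atoms (no ties)\\
\addlinespace
Final step
& Convergence of $\hat q_\alpha$
& Probability integral transform
& Moments \eqref{eq:key}, Weierstrass's theorem\\
\bottomrule
\end{tabular}
\end{table}

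The price of deleting the first two rows is to apply the central limit theorem
in $\mathbb R^{K(B+1)}$ instead of $\mathbb R^K$, which takes a one-line
covariance computation. In return, the proof uses neither normality of the
multipliers nor convergence of any off-diagonal sample covariance. Conditioning
on the data occurs only at fixed $m$, in the identity in \eqref{eq:key} and in
Chebyshev's inequality.

\section{Related Work}\label{sec:related}

\paragraph{Inference for pass@$k$ differences.}
The test and its guarantee for pass@$k$ are due to \citet{yang2026}. We retain
two elementary observations from that proof: centering can only lower the
statistic under the null, and the statistic diverges under an alternative.
Multiplier tests of this form for general moment inequalities, with growing
dimension, are studied by \citet{cck2019}. \citet{tseng2026} gives
finite-sample pass@$k$ intervals for a different target, in which the prompts
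are held fixed.

\paragraph{Unconditional approaches to the bootstrap.}
The closest work is that of \citet{bucher2019}. They show that joint
convergence of a statistic and its replicates to independent copies is
equivalent to conditional bootstrap consistency, by a second-moment argument
going back to \citet{hoeffding1952}, and they derive the validity of tests from
that consistency. Our starting point is the same joint limit, which is standard
for multiplier sums \citep[Section~2.9]{vaart1996}. The difference is that we
take all moments of the $p$-value itself, and so reach the level of the test
without passing through consistency. \citet{cavaliere2020} take asymptotic
uniformity of the $p$-value as the definition of validity and establish it
through weak convergence of random distribution functions.
\citet{kojevnikov2026} works with the Kolmogorov distance between conditional
laws.

\paragraph{Ranks and moments.}
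The probability $1/(B+1)$ is the basis of Monte Carlo testing
\citep{dwass1957,hope1968}. \citet{lam2022} uses the joint limit to build
intervals from a fixed number of resamples, and \citet{huang2026} and
\citet{paul2026} give rank-based guarantees without exact invariance. Reading
the moments of a conditional probability off repeated trials is the device
behind the moment proof of de Finetti's theorem
\citep[Section~VII.4]{feller1971}. Its uniform case is familiar from Bayes's
billiard table \citep{stigler1982}. Our contribution is to combine these
classical ideas into a direct proof of Theorem~\ref{thm:test}. We claim no
novelty for the statement, including its extension to non-normal multipliers.

\section{Conclusion}

The dominance test is calibrated because the centered statistic and any fixed
number of replicates are asymptotically i.i.d.\ without ties. This determines
every limiting moment of the centered $p$-value, and hence its limiting law,
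whatever the correlation across budgets.

\paragraph{Limitations.}
Like the original theorem, the result holds for fixed $K$ and a fixed
data-generating law. The moment argument as given supplies no rate of
convergence and no finite-sample guarantee.

\appendix
\section{Mathematical Proofs}\label{app:proofs}

We write $\wto$ for convergence in distribution as $m\to\infty$. Besides the
law of large numbers, Slutsky's lemma and the continuous mapping theorem, we
use three textbook facts; see \citet[Chapter~2]{vaart1998} for the first two.
\begin{itemize}
\item \emph{Central limit theorem.} If $X_i\in\mathbb R^d$ are i.i.d.\ with
mean zero and finite covariance matrix $C$, singular or not, then
$m^{-1/2}\sum_{i\le m}X_i\wto N(0,C)$.
\item \emph{Portmanteau theorem.} If $Y_m\wto Y$ and $A$ is a Borel set with
$\Pr(Y\in\partial A)=0$, then $\Pr(Y_m\in A)\to\Pr(Y\in A)$.
\item \emph{Weierstrass's theorem.} Every continuous function on $[0,1]$ is a
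uniform limit of polynomials.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:test} (Dominance Test)}\label{app:test}

Define the centered statistic and its $p$-value by
\[
\T_m^{(0)}=\min_{k\le K}\frac{\sqrt m\{\hat D(k)-D(k)\}}{\hat s(k)},\qquad
V_m=\hat F_m\big(\T_m^{(0)}\big).
\]

\paragraph{One central limit theorem.}
Fix $B\ge1$. For $b=1,\dots,B$, let $\T_m^{(b)}$ be $\T_m^*$ computed from the
same data and a fresh, independent multiplier sequence $(g_{ib})_{i\ge1}$. Set
$g_{i0}=1$ and
\[
S_m^{(b)}=\frac1{\sqrt m}\sum_{i=1}^m g_{ib}(\psi_i-D),\qquad b=0,\dots,B.
\]
Stacked over $b$, the summands are i.i.d.\ and centered. Block $(b,b')$ of
their covariance is $\E[g_{ib}g_{ib'}]\,\Sigma$, which is $\Sigma$ for $b=b'$
and zero otherwise. Hence $(S_m^{(b)})_{b=0}^B\wto(Z^{(b)})_{b=0}^B$, where the
$Z^{(b)}$ are i.i.d.\ $N(0,\Sigma)$.

Now $S_m^{(0)}=\sqrt m(\hat D-D)$, and for $b\ge1$ the $b$th copy of $Z_m^*$ is
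\[
S_m^{(b)}-\Big(\frac1m\sum_{i=1}^m g_{ib}\Big)S_m^{(0)}=S_m^{(b)}+o_p(1).
\]
Since $\hat s(k)\to_p s(k)>0$, Slutsky's lemma and continuous mapping give
\begin{equation}\label{eq:joint}
\big(\T_m^{(0)},\dots,\T_m^{(B)}\big)\wto\big(\T^{(0)},\dots,\T^{(B)}\big),
\qquad \T^{(b)}=\min_{k\le K}\frac{Z^{(b)}(k)}{s(k)} .
\end{equation}

\paragraph{Moments of the $p$-value.}
The $\T^{(b)}$ are i.i.d. A tie $\T^{(b)}=\T^{(b')}$ with $b\ne b'$ has
probability zero, because it forces one of the $K^2$ variables
$Z^{(b)}(k)/s(k)-Z^{(b')}(\ell)/s(\ell)$, each $N(0,2)$, to vanish. By
symmetry, $\T^{(0)}$ is therefore the largest with probability $1/(B+1)$.

Given the data, the events $\{\T_m^{(b)}\le\T_m^{(0)}\}$, $b=1,\dots,B$, are
independent and each has probability $V_m$. Thus
\[
\E\big[V_m^B\big]
=\Pr\big(\T_m^{(b)}\le\T_m^{(0)}\text{ for }b=1,\dots,B\big)
\longrightarrow\frac1{B+1}=\int_0^1u^B\,du .
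\]
The limit follows from \eqref{eq:joint} and the portmanteau theorem, since
every boundary point of $\{t:t_1,\dots,t_B\le t_0\}$ has a tie. As $B$ was
arbitrary, $\E f(V_m)\to\int_0^1f$ for every polynomial $f$, and by
Weierstrass's theorem for every continuous $f$ on $[0,1]$. That is,
$V_m\wto\mathrm{Uniform}(0,1)$.

\paragraph{Level and boundary exactness.}
By right-continuity of $\hat F_m$, we have $t<\hat q_\alpha$ if and only if
$\hat F_m(t)<\alpha$. If $D(k)\ge0$ for all $k$, then $\T_m\ge\T_m^{(0)}$, so
\[
\Pr(\T_m<\hat q_\alpha)\le\Pr\big(\T_m^{(0)}<\hat q_\alpha\big)
=\Pr(V_m<\alpha)\longrightarrow\alpha .
\]
If $D=0$, then $\T_m=\T_m^{(0)}$ and the inequality is an equality. This proves
(i) and (ii).

\paragraph{Consistency.}
Given the data, each $Z_m^*(k)/\hat s(k)$ has mean zero and variance at most
$1$. Chebyshev's inequality and a union bound give $\hat F_m(t)\le K/t^2$ for
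$t<0$, so the test rejects whenever $\T_m<-\sqrt{K/\alpha}$. If $D(k)<0$, then
$\T_m\le\sqrt m\,\hat D(k)/\hat s(k)\to_p-\infty$ by the law of large numbers.
This proves (iii). \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:band} (Simultaneous Coverage)}
\label{app:band}

Define $M_m^{(b)}$ like $\T_m^{(b)}$, with the maximum absolute value over $k$
in place of the minimum. The analogue of \eqref{eq:joint} holds by the same
argument. Its limit has no ties almost surely, since each
$Z^{(b)}(k)/s(k)\pm Z^{(b')}(\ell)/s(\ell)$ with $b\ne b'$ is $N(0,2)$.

Let $W_m=\hat G_m(M_m^{(0)})$, and let $W_m^-$ be the left limit of $\hat G_m$
at $M_m^{(0)}$. Their $B$th moments are
$\Pr(M_m^{(1)},\dots,M_m^{(B)}\le M_m^{(0)})$ and the same probability with
strict inequalities. Both tend to $1/(B+1)$, so both variables are
asymptotically uniform. The coverage event is $\{M_m^{(0)}\le\hat c\}$, and by
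the definition of $\hat c$,
\[
\{W_m<1-\alpha\}\subseteq\{M_m^{(0)}\le\hat c\}\subseteq\{W_m^-\le1-\alpha\}.
\]
The probabilities of the two outer events tend to $1-\alpha$. \hfill$\square$

\end{document}
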